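# The Optimal Rate 1/N for Norms of Bounded Vector Sums on Markov Chains: a Spectral Gap and Five Covariance Eigenvalues Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_N$ be a partial sum of a bounded, centered, Hilbert-space-valued function along a Markov chain. Suppose that the chain has an absolute spectral gap in $L^2$, that its initial density is square integrable, and that the asymptotic covariance has rank at least five. We prove that the distribution function of $|S_N|/\sqrt N$ is within $O(1/N)$ of its Gaussian limit. The constant depends only on the gap, the bound on the function, the fifth covariance eigenvalue and the norm of the initial density. In particular, it does not involve the dimension, the number of states or the mixing time. Neither the rate nor the number five can be improved.

## 1 Result

Let $s_0,s_1,\dots$ be a Markov chain on a finite or standard Borel space, with transition operator $P$ and stationary distribution $\mu$. Write $\Pi$ for averaging with respect to $\mu$. We call a positive integer $T$ a *relaxation time* if
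$$\|P^T-\Pi\|_{L^2(\mu)\to L^2(\mu)}\le 1/2 .$$
If the absolute spectral gap $g=1-\|P-\Pi\|$ is positive, then $T=\lceil 1/g\rceil$ will do. Let $\rho=\|\mu^{(0)}/\mu\|$ be the $L^2(\mu)$ norm of the density of $s_0$.

For a function $f$ with values in a separable real Hilbert space $H$, put
$$S_N=\sum_{t=1}^N f(s_t),\qquad \Sigma=\lim_{N\to\infty}N^{-1}\operatorname{Cov}_\mu S_N .$$
Let $\sigma_1^2\ge\sigma_2^2\ge\dots$ be the eigenvalues of $\Sigma$, and let $G$ be a centered Gaussian vector with covariance $\Sigma$. We estimate
$$\Delta_N=\sup_{r\ge0}\big|\Pr\{|S_N|\le r\sqrt N\}-\Pr\{|G|\le r\}\big| .$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose 1) $T$ is a relaxation time, 2) $\int f\,d\mu=0$, 3) $|f|\le L$, and 4) $\sigma_5^2\ge\theta TL^2>0$ for some $\theta\le1$. Then for all $N\ge1$,*
$$\Delta_N\le C\theta^{-C}\,\big\|\mu^{(0)}/\mu\big\|\,\frac TN .$$

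**Remarks.**

1. The chain need not be reversible or satisfy a minorization condition. The function $f$ may be lattice-valued.
2. Centered ellipsoids are covered by applying a linear map to $f$.
3. The error is additive, so the theorem does not replace exponential inequalities in the far tail. We have not tried to make $C$ small.

**Example 2. Random walk on an expander.** Take a regular graph with $\|P-\Pi\|\le\lambda<1$, and start from the uniform distribution. Color the vertices with $m\ge6$ colors in equal proportions, and let $f$ be the centered indicator vector of the color. Then $m|S_N|^2/N$ is Pearson's statistic. Since $\Sigma\ge\frac{1-\lambda}{1+\lambda}\operatorname{Cov}_\mu f$, we get $\Delta_N\le C(\lambda,m)/N$, whatever the size of the graph. This holds even when the mixing time and the girth are much larger than $N$.

**Example 3. Four eigenvalues are not enough.** In this classical example, let $f(s_t)$ be independent and uniform on $\{-1,1\}^4$. Let $N=k+1$ with $k$ odd. The vector $S_N/2$ hits each integer point of squared norm $k$ with probability at least $cN^{-2}$, and there are $8\sum_{d|k}d$ such points. Hence $N\Delta_N\ge c\sum_{d|k}1/d$, which is unbounded.

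**Example 4. The order $T/N$ is attained.** Fix $k\ge2$. A chain leaves the state $0$ with probability $1/k$ per step. It then follows one of ten paths of $k$ states, chosen uniformly, and returns to $0$. Let $f(0)=0$, and let $f$ equal $\pm e_1,\dots,\pm e_5$ on the ten paths. From any state, the chain is at $0$ after $k$ steps with probability at least $1/4$. By interpolation between $L^1$ and $L^\infty$, we may take $T=10k$. Also $\Sigma=(k/10)I$, so $\theta=1/100$.

Start at $0$ and let $N\ge k$. Since $\mathrm E|S_N|^2\le kN$, with probability at least $1/8$ the number $|S_N|^2/k^2$ is an integer not exceeding $8N/k$. It therefore has an atom of mass at least $k/(72N)$, and $\Delta_N\ge T/(1440N)$.

The question comes from Markov chain Monte Carlo, where $|S_N|/N$ is the error of a vector of estimates. Building on Gillman (1998), Lezaud (1998) and an integration device of Prokhorov (1968), Kargin (2007) bounded the tail of this error in terms of the spectral gap and the dimension. Naor, Rao and Regev (2020) removed the dimension. Theorem 1 shows that a gap also determines the whole distribution of the error, to the best possible order.

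For independent summands the problem goes back to Esseen (1945). Yurinskii (1982) obtained the rate $N^{-1/2}$ in Hilbert space. Bentkus and Götze (1997) reached $1/N$ with nine eigenvalues. Götze and Zaitsev (2014) reached it in every finite dimension from five on, with constants that depend on the dimension. These results allow unbounded summands.

For dependent summands, rates up to $N^{-1/2}$ are known in many settings. See Nagaev (1957), Mann (1996), Hervé and Pène (2010), and Zhang and Xie (2026) for Markov chains, and Tikhomirov (1991) and Jirak (2018) for balls in Hilbert space. The higher-order expansions of Götze and Hipp (1983) require a smoothness condition of Cramér type.

The published proofs of the rate $1/N$ without smoothness extract independent random signs from $S_N$ and then count lattice points. A spectral gap supplies no such signs. Our main step is an inequality for concentration functions (Lemma 14), from which an entropy argument gives the threshold five without any lattice. It refines the multiplicative inequality of Bentkus and Götze. It plays the role of the lattice inequalities of Eskin, Margulis and Mozes (1998) and Buterus, Götze, Hille and Margulis (2022), and the quadratic penalty in Section 2.6 imitates their concave weights. We also use the symmetrization of Götze (1979). Measuring arithmetic structure modulo coboundaries is familiar from local limit theorems; see Dolgopyat and Sarig (2023).

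## 2 Proof

### 2.1 Outline

Let $\mathcal E$ be the span of five leading eigenvectors of $\Sigma$. By projecting onto increasing subspaces containing $\mathcal E$, we may assume $\dim H<\infty$. Constants never depend on $H$ or on the chain. The symbols $\mathrm E$ and $\Pr$ now refer to the stationary chain, and $\mathrm E^{(0)}$ to the given initial distribution. Thus $|\mathrm E^{(0)}X|\le\rho\|X\|_2$.

Put $D=\lceil576/\theta\rceil$, $\ell=DT$ and $n=\lfloor N/\ell\rfloor$. We may assume $n\ge C\theta^{-C}$. Define
$$Y_k=s_{k\ell},\qquad \xi_k=\frac1{\ell L}\sum_{t=(k-1)\ell+1}^{k\ell}f(s_t),\qquad U_k=\xi_1+\dots+\xi_k,\qquad Z=\frac{S_N}{\ell L}.$$
Then $|\xi_k|\le1$ and $|Z-U_n|\le1$. From now on, lengths of path segments are counted in blocks.

Let $P_0=P^\ell$. By interpolation, the powers of $P_0$, $P_0^*$ and $P_0P_0^*$ converge geometrically to $\Pi$ on $L^p$ for $1<p<\infty$. This holds also for Hilbert-valued functions, with constants depending only on $p$.

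We use the martingale decomposition of Gordin (1969). Set
$$h=(\ell L)^{-1}\sum_{t\ge1}P^tf,\qquad d_k=\xi_k+h(Y_k)-h(Y_{k-1}),\qquad d_*=Z-U_n-h(Y_n).$$
These vectors have bounded moments of each order, the $d_k$ are martingale differences, and $Z=h(Y_0)+d_1+\dots+d_n+d_*$. The covariance $\Gamma=\Sigma/(\ell L^2)$ of $d_1$ satisfies $\operatorname{tr}\Gamma\le C$ and $\Gamma\ge\theta/D$ on $\mathcal E$. Since $\sum_{t\ge0}\|P^t-\Pi\|\le2T$,
$$\|\langle v,h\rangle\|_2\le 2|v|/D,\qquad \|\mathrm E[\langle v,\xi_1\rangle\mid Y_i]\|_2\le2|v|/D\quad(i=0,1).\tag{1}$$
Suppose $X_1,\dots,X_m$ are centered Hilbert-valued functions of consecutive segments, each bounded by one. The same decomposition and Burkholder's inequality give
$$\|X_1+\dots+X_m\|_p\le C_p\sqrt m .\tag{2}$$

Define
$$\varphi(\tau)=\mathrm E^{(0)}e^{i\tau|Z|^2/2},\qquad \psi(\tau)=\det(1-i\tau n\Gamma)^{-1/2}.$$
Note that
$$|\psi(\tau)|\le\big(1+(n\tau\theta/D)^2\big)^{-5/4}.\tag{3}$$
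The theorem follows from two estimates. The second says that $\varphi$ has few high peaks.

**Proposition 5.** $\displaystyle\int_0^{2n^{-0.56}}|\varphi-\psi|\,\frac{d\tau}\tau\le C\theta^{-C}\rho/n$.

**Proposition 6.** *There is $Q_0\le C\theta^{-C}$ with the following property. Let $Q\in[Q_0,n^{1.01}]$ and $\sigma\in[n^{-0.56},1]$ be integer powers of two. Then every $1/n$-separated subset of $\{\tau\in[\sigma,2\sigma):|\varphi(\tau)|\ge\rho/Q\}$ has at most $\sigma Q^{0.9}$ points.*

### 2.2 Perturbation series and low frequencies

Extend the scalar product bilinearly to complex $w$, and write $[w]_p=\|\langle w,d_1\rangle\|_p$. We regard the perturbed operator
$$P(w)a(y)=\mathrm E[e^{\langle w,d_1\rangle}a(Y_1)\mid Y_0=y]=\sum_{j\ge0}P_j(w)a(y)$$
as a formal power series. A subscript $j$ denotes the term of degree $j$ in $w$.

**Lemma 7.** *There are formal series $\Lambda=\sum_{j\ge2}\Lambda_j(w)$ and $A_k=1+\sum_{j\ge1}A_{k,j}(w,y)$ with*
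$$\Lambda_2=\tfrac12\langle w,\Gamma w\rangle,\qquad A_0=\mathrm E[e^{\langle w,d_*\rangle}\mid Y_n=y],\qquad e^\Lambda A_{k+1}=P(w)A_k .$$
*For finite exponents with $\sum1/p_i=1$, the symmetric multilinear form of $\Lambda_j$ satisfies*
$$|\Lambda_j(w_1,\dots,w_j)|\le C\prod_i[w_i]_{p_i}.\tag{4}$$
*For all $j$ and finite $p$ there is a finite $p'$ such that $\|A_{k,j}(w,\cdot)\|_p\le C([w]_{p'}+\|\langle w,d_*\rangle\|_{p'})^j$, uniformly in $k$.*

**Proof.** We solve $P(w)r=\lambda r$ with $r_0=\lambda_0=1$ and $\mu(r)=1$. The equations are
$$\lambda_j=\sum_{i=1}^j\mu(P_ir_{j-i}),\qquad (I-P_0)r_j=\sum_{i=1}^j(P_i-\lambda_i)r_{j-i}.$$
The martingale property gives $r_1=\lambda_1=0$ and $\lambda_2=\frac12\langle w,\Gamma w\rangle$.

Polarize these equations. The operator $I-P_0$ is boundedly invertible on centered $L^p$. By induction and Hölder's inequality, $r_j(w_1,\dots,w_j)$ has $L^p$ norm at most $C\prod[w_i]_{p_i}$ whenever $1/p=\sum1/p_i<1$. The same bound follows for $\lambda_j$ whenever $\sum 1/p_i\le1$. Thus $\Lambda=\log\lambda$ satisfies (4).

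Let $\tilde P=e^{-\Lambda}P(w)$, so that $\tilde Pr=r$. Write $A_k=\alpha_kr+b_k$ with $\mu(b_k)=0$. Then
$$\alpha_{k+1}=\alpha_k+\mu(\tilde Pb_k),\qquad b_{k+1}=\tilde Pb_k-\mu(\tilde Pb_k)r .$$
Both $b_{k+1,j}-P_0b_{k,j}$ and $\alpha_{k+1,j}-\alpha_{k,j}$ are linear in the $b_{k,i}$ with $i<j$. By induction on $j$, the sum $\sum_k\|b_{k,j}\|_p$ satisfies the bound claimed for $A_{k,j}$. Hence so does $\sup_k|\alpha_{k,j}|$. ∎

Fix $0<\tau\le2n^{-0.56}$, and put
$$t=n\tau,\qquad \delta=\max(t^{1/2},t^{9/8})/\sqrt n\le3n^{-1/200}.$$
For $0\le k\le n$, let $G_k$ be Gaussian with covariance $k\Gamma$. Then
$$\Phi_k(x):=\mathrm Ee^{i\tau|x+G_k|^2/2}=\psi_ke^{\langle x,B^2x\rangle/2},\qquad B=(i\tau)^{1/2}(1-i\tau k\Gamma)^{-1/2},$$
where $|\psi_k|\le1$ and $\psi_n=\psi(\tau)$. Let $z$ and $z'$ be independent standard Gaussian vectors, real and complex respectively. For a polynomial $\mathsf p$, put $\|\mathsf p\|=\|\mathsf p(\delta z'+Bz)\|_2$.

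**Lemma 8.** *Let $j_1,\dots,j_m\ge3$, where $m\ge0$, and let $X=1+|x|/\sqrt n$. Then, with $C$ depending only on the degrees,*
$$\Big|\Big(\mathsf p\prod_i k\Lambda_{j_i}\Big)(\nabla)\,\Phi_k(x)\Big|\le C|\psi_k|\,\delta^{\sum(j_i-2)}X^C\|\mathsf p\| .$$

**Proof.** Put $a=B^2x$, $b=Bz$ and $\gamma=k[a]_2^2$. Diagonalizing $\Gamma$ gives
$$|\Phi_k(x)|=|\psi_k|e^{-\gamma/2},\quad |a|\le tX/\sqrt n\le\delta X,\quad \|B\|^2\le\tau,\quad k[Bv]_2^2\le|v|^2 .$$
Since $\Phi_k(x)=\psi_k\mathrm Ee^{\langle Bz,x\rangle}$, every polynomial satisfies $\mathsf p(\nabla)\Phi_k(x)=\Phi_k(x)\,\mathrm E\,\mathsf p(a+b)$. The monomials in $z'$ are orthogonal, so Cauchy–Schwarz gives $|\mathsf p(a+b)|^2\le CX^C\mathrm E_{z'}|\mathsf p(\delta z'+b)|^2$. The factor $e^{-\gamma/2}$ absorbs powers of $\gamma$. It therefore suffices to prove
$$\|k\Lambda_j(a+b)\|_p\le C\delta^{j-2}X^j(1+\gamma).$$

For $t\le1$ this follows from (4), because $k\delta^2\le1$. Let $t>1$. Splitting according to whether $|d_1|\le t^{1/8}$, we get for $j\ge3$
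$$k[a]_j^j\le(|a|t^{1/8})^{j-2}\gamma+n|a|^jt^{-2}\mathrm E|d_1|^{j+16}\le C\delta^{j-2}X^j(1+\gamma).$$
All $L^p$ norms of $[b]_j$ are $O(\sqrt\tau)$, and $n\tau^{j/2}\le\delta^{j-2}$ for $j\ge4$. This settles $j\ge4$.

For $j=3$, use (4) with exponents $2,4,4$:
$$k|\Lambda_3(a+b)-\Lambda_3(b)|\le C\sqrt\gamma\,\big(\sqrt k\,[a]_4^2+\sqrt k\,[b]_4^2\big).$$
The right side is of the required size. Finally, $k\Lambda_3(Bz)$ has mean zero, and its gradient in $z$ is at most $C\sqrt k\,[b]_4^2$. By the Gaussian Poincaré inequality, its $L^2$ norm is at most $C\sqrt n\,\tau\le C\delta$. The other norms of a Gaussian cubic are comparable. ∎

**Proof of Proposition 5.** Each random polynomial $\mathsf p$ below is built from the factors $\Lambda_j(w)$, $A_{k,j}(w,Y_i)$, and scalar products of $w$ with $d_i$, $d_*$, $h(Y_0)$ or $G_1$. By Lemma 7, Hölder's inequality and Fubini's theorem, if $\mathsf p$ is homogeneous of degree $j$, then all $L^p$ norms of $\|\mathsf p\|$ are $O(\delta^j)$.

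Let $J=400$, and let brackets $\{\cdot\}$ denote truncation to degrees below $J$. Put
$$\Lambda_*=\Lambda_3+\dots+\Lambda_J,\qquad E_k=\sum_{i<J}\frac{(k\Lambda_*)^i}{i!},\qquad V_k(x,y)=\big(\{A_k(\cdot,y)\}E_k\big)(\nabla)\Phi_k(x).$$
We compare $\mathrm E[V_k(x+d_1,Y_1)\mid Y_0=y]$ with $V_{k+1}(x,y)$. Apply Taylor's formula in $d_1$ to the first. Apply it in $G_1$ to the second, using $\Phi_{k+1}(x)=\mathrm E\Phi_k(x+G_1)$. Apart from remainders of degree at least $J$, the difference is a differential operator applied to $\Phi_k$. Its symbol is
$$\sum_{i<J}\frac{(k\Lambda_*)^i}{i!}\Big(\{P(w)\}\{A_k\}-\{A_{k+1}\}\{e^{\Lambda_2}\}\sum_{i'<J-i}\frac{\Lambda_*^{i'}}{i'!}\Big).$$
By Lemma 7, the expression in parentheses has no terms of degree below $J-i$. By Lemma 8, each factor $k\Lambda_*$ contributes a factor $\delta$.

Now take $x=h(Y_0)+d_1+\dots+d_{n-k-1}$ and $y=Y_{n-k-1}$. Burkholder's inequality bounds the moments of $X$. Hence the difference, including the remainders, is $O(\delta^J)$ in $L^2$. The same bound applies to the last increment $d_*$. Telescoping gives
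$$\varphi(\tau)=\mathrm E^{(0)}V_n(h(Y_0),Y_0)+O(\rho n\delta^J).$$

Expand the main term around $x=0$. By Lemma 8, up to $O(\rho\delta^2|\psi|)$ it is the expectation of
$$\big(1+\langle w,h(Y_0)\rangle+A_{n,1}+n\Lambda_3\big)(\nabla)\,\Phi_n(0).$$
This equals $\psi(\tau)$, because $\Phi_n$ is even. So $|\varphi-\psi|\le C\rho(\delta^2|\psi|+n\delta^{400})$. Integrate against $dt/t$, using (3) and $9/4<5/2$. ∎

### 2.3 The transition operator with an imaginary perturbation

For $v\in H$, define the contraction
$$K_va(y)=\mathrm E[a(Y_0)e^{i\langle v,\xi_1\rangle}\mid Y_1=y].$$
Let $\mathcal R(v)$ be the set of square-integrable real functions $g(Y_0,\xi_1,Y_1)$ such that
$$g\equiv\langle v,\xi_1\rangle+a(Y_0)+b(Y_1)\pmod{2\pi}$$
for some $a$ and $b$. Put $q(v)=\inf\{\|g\|_2:g\in\mathcal R(v)\}$. Then $q$ is symmetric and subadditive, and $q(v)\le\|\langle v,\xi_1\rangle\|_2\le|v|$.

We will use the following consequence of the gap. If $a,b$ are unit vectors in $L^2(\mu)$ and $m\ge1$, then
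$$\mathrm E\big(|a(Y_0)|-|b(Y_m)|\big)^2\le2\eta\quad\text{implies}\quad\||a|-1\|_2^2+\||b|-1\|_2^2\le8\eta.\tag{5}$$
Indeed, with $x=\frac12((\mu|a|)^2+(\mu|b|)^2)$, the gap gives $1-\eta\le x+(1-x)/2$. The left side of the conclusion is at most $4(1-x)$.

**Lemma 9.** *(a) $\|K_v\|\le1-q(v)^2/100$.*

*(b) $\|K_va\wedge K_vb\|\le\sqrt{11/12}\,\|a\wedge b\|$, where $\|a\wedge b\|^2$ is the Gram determinant.*

**Proof.** (a) Suppose $\operatorname{Re}\langle K_va,b\rangle=1-\eta$ for unit vectors $a,b$. Then $\|a(Y_0)e^{i\langle v,\xi_1\rangle}-b(Y_1)\|_2^2=2\eta$. By (5), the norm is at most $6\sqrt\eta$ after $a$ and $b$ are replaced by their phases. Taking arguments gives $q(v)\le10\sqrt\eta$.

(b) Let $a_1,a_2$ be orthonormal, and let $a$ be a uniformly random unit vector in their complex span. The mean of $\mu|a|$ is $\frac23\mu\sqrt{|a_1|^2+|a_2|^2}\le\sqrt{8/9}$. So some such $a$ satisfies
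$$\|K_va\|_2^2\le\|K_0|a|\|_2^2\le\tfrac89+\tfrac14\cdot\tfrac19=\tfrac{11}{12}.$$
This bounds the smaller singular value of $K_v$ on the span. ∎

Next we show that five real coordinates of a small vector $v$ can be recovered from any small $g\in\mathcal R(v)$.

For a unit vector $e\in\mathcal E$, let $a(Y_0)+b(Y_1)$ be the orthogonal projection of $\langle e,\xi_1\rangle$ onto functions of this form, with $a,b$ centered. Let $e^\sharp$ be the residual. The normal equations are
$$a+P_0b=\mathrm E[\langle e,\xi_1\rangle\mid Y_0],\qquad P_0^*a+b=\mathrm E[\langle e,\xi_1\rangle\mid Y_1].$$
They give $\|e^\sharp\|_4\le C$ and, by (1), $\|a\|_2+\|b\|_2\le8/D$. Using (1) again,
$$\|e^\sharp\|_2\ge\sqrt{\theta/D}-12/D\ge\tfrac12\sqrt{\theta/D}.$$
Define $\chi(g)\in\mathcal E$ by $\langle\chi(g),e\rangle=\mathrm E[ge^\sharp]$, and put $Mv=\chi(\langle v,\xi_1\rangle)$. Then $|\chi(g)|\le\min(\|g\|_2,C\|g\|_{4/3})$ and $\|M\|\le1$. Also $\langle Me,e\rangle\ge\theta_1|e|^2$ on $\mathcal E$, where $\theta_1=\theta/(4D)$.

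**Lemma 10.** *If $|v|\le1$ and $g\in\mathcal R(v)$, then for every $A$,*
$$|\chi(g)-Mv|\le C_A\big(\|g\|_2^{3/2}+|v|^A\big).$$

**Proof.** Take $a,b$ from the definition of $\mathcal R(v)$. Then $e^{ia(Y_0)}-e^{-ib(Y_1)}=X_1+X_2$, with $|X_1|\le|g|$ and $|X_2|\le|v|$. Conditioning on $Y_0$ and on $Y_1$ gives
$$(I-P_0P_0^*)e^{ia}=\sum_{i=1,2}\big(\mathrm E[X_i\mid Y_0]-P_0\mathrm E[X_i\mid Y_1]\big).$$
Thus $e^{ia}-\mu(e^{ia})$ is the sum of a function that is $O(\|g\|_2)$ in $L^2$ and one that is $O(|v|)$ in $L^p$.

Shift $a$ and $b$ by opposite constants so that $\mu(e^{ia})\ge0$, and take their values in $[-\pi,\pi]$. Outside an event of probability $C_p(\|g\|_2^2+|v|^p)$, the numbers $|g|$, $|v|$ and $|e^{ia}-\mu(e^{ia})|$ are all at most $0.1$. There $|a|+|b|\le1$, so the integer
$$m=\big(g-\langle v,\xi_1\rangle-a-b\big)/2\pi$$
vanishes. Everywhere, $|m|\le2+|g|$. Hence $\mathrm E|m|^{4/3}\le\mathrm Em^2\le C_p(\|g\|_2^2+|v|^p)$. It remains to note that $\chi(g)-Mv=2\pi\chi(m)$. ∎

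In particular, $q(v)\ge|Mv|-C|v|^{3/2}$, and so
$$q(M^*y)\ge\theta_1^2|y|/2\qquad(y\in\mathcal E,\ |y|\le c\theta_1^4).\tag{6}$$

We also need a weaker version of $q$ that keeps full precision only in these five coordinates:
$$q_*(v)=\inf_{g\in\mathcal R(v)}\big(\|g\|_2+|\chi(g)|^{2/3}\big),\qquad \mathcal W(\varepsilon)=\{v:q_*(v)\le\varepsilon^{2/3}\}.$$
It too is symmetric and subadditive. For $\varepsilon\le1$ we have $\mathcal W(\varepsilon)+\mathcal W(\varepsilon)\subset\mathcal W(3\varepsilon)$ and $\{q\le\varepsilon\}\subset\mathcal W(3\varepsilon)$. By Lemma 10,
$$v\in\mathcal W(\varepsilon)\ \text{ and }\ |v|^A\le\varepsilon\quad\text{imply}\quad|Mv|\le C_A\varepsilon.\tag{7}$$

### 2.4 Consequences of a large characteristic function

Fix $Q=2^u$ as in Proposition 6. Call $\tau\in(0,2)$ *resonant* if $|\varphi(\tau)|\ge\rho/Q$.

Let $\beta>0$ be a small absolute constant, to be chosen in Section 2.6, and put $R=2^{\lceil\beta^4u\rceil}$. By the choice of $Q_0$, we may assume that $R$ exceeds any fixed quantity $C\theta^{-C}$, even when $C$ depends on $\beta$.

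A quantity is *negligible* if it is $O(Q^{-A})$ for every $A$. The notation $O(k^{-\infty})$ has the analogous meaning. By (2), $\Pr\{|U_k|>R\sqrt k\}$ is negligible. Segment lengths are rounded down where necessary.

Let $\Xi$ be the part of $Z$ coming from the last $\lfloor n/2\rfloor\ell$ steps. Let $\Xi'$ be a conditionally independent copy, started from the same state. Put $\tilde\Xi=\Xi-\Xi'$ and $j=\lfloor n/R^6\rfloor$.

**Lemma 11.** *If $\tau$ is resonant and $v=\tau\tilde\Xi$, then*
$$\Pr\{q(v)\le R^4/\sqrt n\}\ge Q^{-2}/2,\qquad \Pr\{\|K_v^j1\|_2\ge Q^{-3}\}\ge Q^{-5}.$$

**Proof.** Condition on the path before $\Xi$ and apply Cauchy–Schwarz. This gives
$$|\varphi(\tau)|^2\le\rho^2\,\mathrm E\big[e^{i\tau(|\Xi|^2-|\Xi'|^2)/2}e^{i\langle v,Z-\Xi\rangle}\big].$$
Integrating out the first $j$ blocks, we obtain $\mathrm E|K_v^j1(Y_j)|\ge Q^{-2}$.

We claim that for any event $\mathcal A$ determined by $v$,
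$$\mathrm E\big[1_{\mathcal A}|K_v^j1(Y_j)|^2\big]=\mathrm E\big[1_{\mathcal A}\|K_v^j1\|_2^2\big]+\text{negligible}.\tag{8}$$
Let $\tilde U$ be the difference of two copies of $U_j$ that are conditionally independent given $Y_j$. The left side of (8) is $\mathrm E[1_{\mathcal A}e^{i\langle v,\tilde U\rangle}]$. The main term on the right is the same expectation with $v$ and $\tilde U$ independent.

In both, restrict to $|v|\le R\sqrt n$ and $|\tilde U|\le R\sqrt j$, at a negligible cost. Expand the exponential as $\sum_m i^m\langle v^{\otimes m},\tilde U^{\otimes m}\rangle/m!$. The two vectors are separated by at least $n/4$ blocks, so the gap applies to each tensor power. The two expectations thus differ by at most $2^{-n/4}e^{n/R}$. This proves (8).

Take $\mathcal A=\{q(v)>R^4/\sqrt n\}$. By Lemma 9(a), (8) is then negligible, which gives the first assertion. For the second, take $\mathcal A$ to be the sure event. ∎

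Covering the typical values of $U_k$ can require exponentially many balls, more than the gap can decouple. The next lemma shows that resonance reduces this number. This is what makes the theorem dimension-free.

**Lemma 12.** *Let $\tau$ be resonant and $Q^{50\beta}\le k\le n$. There is a family of at most $\exp(k^{0.88})$ balls of $q_*$-radius $k^{-0.42}$ whose union contains $\tau U_m$ with probability $1-O(k^{-\infty})$, for each $m\le k$.*

**Proof.** *Step 1: approximate eigenvectors.* Let $\mathcal G$ be the second event in Lemma 11. On $\mathcal G$, put $a_i=K_v^i1/\|K_v^i1\|_2$ for $i\le j$, and let $j_0=\lceil\log^2k\rceil$. For $j_0\le i\le j$, Lemma 9(b) gives
$$\|a_{j_0}\wedge a_i\|\le Q^6(11/12)^{j_0/2}\le k^{-3}.$$
So the numbers $\|K_va_i\|_2$, $j_0\le i<j$, differ by $O(k^{-3})$. Their product is at least $Q^{-3}$, so each is at least $1-R^7/k$. Write $a_v$ for $a_{j_0}$. It follows that
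$$|\langle K_v^ma_v,a_v\rangle|\ge1-2R^7m/k\qquad\text{for }m\le\min(k,j/2).$$

*Step 2: one segment.* Fix such an $m\geq 1$ and take a path independent of $v$. For a suitable unimodular $c_v$,
$$\mathrm E\big|c_va_v(Y_0)e^{i\langle v,U_m\rangle}-a_v(Y_m)\big|^2\le4R^7m/k .$$
Average this inequality and the conclusion of (5) over $v$ conditioned on $\mathcal G$. By Markov's inequality, with probability $1-O(R^7m/k)$ the path satisfies
$$\operatorname{Re}\,\mathrm E_v\big[c_va_v(Y_0)e^{i\langle v,U_m\rangle}\overline{a_v(Y_m)}\ \big|\ \mathcal G\big]\ge1/2 .$$
Now $K_v^{j_0}1(y)$ is an average of $e^{i\langle v,x\rangle}$ over vectors with $|x|\le j_0$, with weights independent of $v$. So for these paths, $\tau U_m$ is within Euclidean distance $4j_0$ of the set
$$\mathcal S=\big\{x:|\mathrm E[\Omega e^{i\langle\tilde\Xi,x\rangle}]|\ge1/2\big\},\qquad \Omega=\frac{1_{\mathcal G}\,c_v}{\Pr(\mathcal G)\|K_v^{j_0}1\|_2^2},\quad |\Omega|\le Q^{11}.$$

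If $q(x-x')\ge R/\sqrt n$, then $|\mathrm Ee^{i\langle\tilde\Xi,x-x'\rangle}|\le e^{-cR^2}$ by Lemma 9(a). If $\mathcal S$ has $r$ points separated in this way, Cauchy–Schwarz gives $r/2\le Q^{11}(r+r^2e^{-cR^2})^{1/2}$. Hence $r\le Q^{23}$. So there is a list $\mathcal L_m$ of at most $Q^{23}$ points such that
$$\tau U_m\in\mathcal L_m+\{|x|\le4j_0\}+\{q\le R/\sqrt n\}$$
with probability $1-O(R^7m/k)$. Call a segment *bad* if this inclusion fails for its sum.

*Step 3: few segments are bad.* Consider the dyadic subintervals of $[0,k]$ of a given length $m\le\min(k,j/2)$. Let $p$ be the probability that one of them is bad. By the gap, the intervals numbered $i_1<\dots<i_r$ are all bad with probability at most
$$p\prod_{l<r}\big(p+2^{1-(i_{l+1}-i_l)}\big).$$
So the $r$-th binomial moment of the number of bad intervals is at most $(CR^7)^r$. For small $\beta$ we have $R^8\le k^{0.001}$. Thus, with probability $1-O(k^{-\infty})$, there are at most $k^{0.003}$ bad dyadic intervals of all these lengths together.

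Any initial interval of $[0,k]$ is a union of $O(R^6+\log k)$ such dyadic intervals. Bisect the bad ones repeatedly. We obtain at most $k^{0.004}$ pieces, each good or of length one. Therefore every $\tau U_m$, $m\le k$, lies in
$$\mathcal L+\{|x|\le k^{0.005}\}+\{q\le k^{-0.49}\},$$
where $\mathcal L$ is a fixed set with $\log|\mathcal L|\le k^{0.01}$.

*Step 4: covering.* We use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986). For any seminorm, the Euclidean unit ball is covered by $\exp(C(\mathrm E\|z\|/r)^2)$ seminorm balls of radius $r$, where $z$ is standard Gaussian.

Apply it to $\|x\|=\|\langle x,\xi_1\rangle\|_2\ge q(x)$, for which $\mathrm E\|z\|\le1$. The set in Step 3 is then covered by $\exp(Ck^{0.87})$ balls of $q$-radius $2k^{-0.43}$. For each point $x$ of such a ball with center $x_0$, choose $g\in\mathcal R(x-x_0)$ with $\|g\|_2\le3k^{-0.43}$. Sorting the points by the value of $\chi(g)$, to precision $1/k$, splits the ball into $O(k^5)$ sets of $q_*$-diameter at most $k^{-0.42}$. ∎

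We call the first ball that contains $\tau U_m$ the *cell* of $U_m$. If no ball contains it, we assign an arbitrary one.

### 2.5 An inequality for concentration functions

A *labeling* of the segment $[0,k]$ is a pair $c=(c_-,c_+)$ of finite-valued random variables. Given the segment, they are independent, and their laws depend only on $Y_0$ and $Y_k$ respectively. For instance, $c_-$ may be any finite-valued function of the past. Define
$$F(\tau;k,\varepsilon)=\sup\Pr\{\tau U_k-x(c)\in\mathcal W(\varepsilon)\}.$$
The supremum is over all functions $x$ and all labelings whose components each take at most $\exp(k^{0.9})$ values.

**Lemma 13.** *Let $Q^{50\beta}\le k\le n$. Let $c$ be a labeling whose components each take at most $\exp(k^{0.95})$ values, and let $\mathcal C$ be a set of its values.*

*(a) If $\tau$ is resonant and $k/10\le k'\le k/3$, then*
$$\Pr\{c\in\mathcal C,\ q_*(\tau U_k-x(c))\le r\}\le F\big(\tau;k',(r+2k^{-0.42})^{3/2}\big)\Pr\{c\in\mathcal C\}+O(k^{-\infty}).$$

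*(b) If $r\ge R$, then for any $\mathcal E$-valued function $y$,*
$$\Pr\{c\in\mathcal C,\ |MU_k-y(c)|\le r\}\le R\,(r/\sqrt k)^5\Pr\{c\in\mathcal C\}+O(k^{-\infty}).$$

**Proof.** For a given value of $c$, let $\alpha_-(Y_0)$ and $\alpha_+(Y_k)$ be the conditional probabilities of its components. After $m$ steps, either function is within $2^{-m}$ of its mean in $L^2$.

(a) Consider the central segment of length $k'$. Summing over the values of $c$, we see that $c_-$, this segment and $c_+$ are independent up to $O(k^{-\infty})$ in total variation. Make them exactly independent, keeping the conditional laws of the two outer parts. For each fixed $c$, the cells of the two outer sums now form a labeling of the central segment that is allowed in the definition of $F$. Replacing these sums by the centers of their cells gives (a).

(b) Esseen's concentration inequality states that a finite measure on $\mathbb R^5$ gives a ball of radius $r$ mass at most $Cr^5$ times the integral of the modulus of its Fourier transform over $\{|y|\le1/r\}$. Apply it to the law of $MU_k$ weighted by $\alpha_-(Y_0)\alpha_+(Y_k)$. With $m=\lfloor k/3\rfloor$, that modulus is at most
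$$(\mu\alpha_-+2^{-m})(\mu\alpha_++2^{-m})\,\|K_{M^*y}\|^{m}.$$
By Lemma 9(a) and (6), the last factor is at most $\exp(-c\theta_1^4k|y|^2)$. Integrate and sum over $\mathcal C$. ∎

Iterate (a) with $\mathcal C$ equal to the set of all values. The errors form geometric series, so for resonant $\tau$,
$$F(\tau;k,\varepsilon)\le F(\tau;k',2\varepsilon)+\text{negligible}\qquad(Q^{50\beta}\le k'\le k/3,\ \ k\le n,\ \ \varepsilon\ge k'^{-0.6}).\tag{9}$$
Call $(k,\varepsilon)$ *admissible* if
$$Q^{90\beta}\le k\le n/7,\qquad k^{-0.55}\le\varepsilon\le k^{-0.45},\qquad \varepsilon\ge R^6/\sqrt n .$$
Use the cell of $\Xi'$ as a label for $\Xi$. Lemma 11 then gives $F(\tau;\lfloor n/2\rfloor,R^5/\sqrt n)\ge Q^{-2}/3$. By (9),
$$F(\tau;k,\varepsilon)\ge Q^{-2}/4\qquad\text{for resonant }\tau\text{ and admissible }(k,\varepsilon).\tag{10}$$

The next lemma is the main step. Two nearby resonances carry the same information at coarse precision. At fine precision, together they also locate the sum in five real coordinates.

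**Lemma 14.** *Let $\tau,\tau'$ be resonant, let $(k,\varepsilon)$ be admissible, and let $2\le w_0\le k^{0.01}$. Suppose that $w=\max(1,|\tau-\tau'|\sqrt k/\varepsilon)$ is at most $w_0$. Then*
$$F(\tau;k,\varepsilon)\,F(\tau';k,\varepsilon)\le R^{10}w^{-5}\,F\Big(\tau;\frac{k}{R^4w_0^2},R^2\varepsilon\Big)\,F\Big(\tau';\frac k{R^4},R^2w_0\varepsilon\Big).$$

**Proof.** By (10), negligible errors can be absorbed throughout. If $w=1$, the claim follows from (9). So let $w>1$. Choose events $\mathcal A$ and $\mathcal A'$ that attain at least half of the two suprema on the left.

*Step 1: a common window.* Cut the middle third of $[0,k]$ into $R$ consecutive windows of length $k_1=\lfloor k/3R\rfloor$. Let $\mathcal B_i$ be the set of paths in window $i$ for which $\Pr(\mathcal A\mid\text{path})<\Pr(\mathcal A)/4$.

Some $i$ has $\Pr(\mathcal B_i)\le0.1$. Otherwise, $\sum_i(\Pr(\mathcal B_i)-1_{\mathcal B_i})$ would have conditional mean at least $0.07R$ given $\mathcal A$. But by (2) and Hölder's inequality, this mean is at most $C_p\sqrt R\,\Pr(\mathcal A)^{-1/p}$. For $p=12\beta^{-4}$, this contradicts (10).

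Choose such a window for $\mathcal A$ and another for $\mathcal A'$. Couple the two stationary paths so that they coincide on these windows and are otherwise conditionally independent. Then
$$\Pr(\mathcal A\cap\mathcal A')\ge0.8\Pr(\mathcal A)\Pr(\mathcal A')/16.\tag{11}$$

*Step 2: what the two events imply.* Let $W$ be the sum over the common window. Label the window by the original labels and the cells of the four outer sums, and call this labeling $c$. Its components each take at most $\exp(4k^{0.9})$ values. On $\mathcal A\cap\mathcal A'$, outside a negligible event,
$$\tau W-x(c)\in\mathcal W(2\varepsilon),\qquad\tau'W-x'(c)\in\mathcal W(2\varepsilon),\qquad|W|\le R\sqrt k.\tag{12}$$
Here $x(c)$ and $x'(c)$ are the original centers minus the centers of the corresponding outer cells.

Since $|(\tau-\tau')W|\le Rw_0\varepsilon$, the label belongs to
$$\mathcal C=\{c:x(c)-x'(c)\in\mathcal W(CRw_0\varepsilon)\}.$$
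Moreover, suppose that $W$ and $W_0$ both satisfy (12) for the same $c$. Then $(\tau-\tau')(W-W_0)$ lies in $\mathcal W(C\varepsilon)$ and has norm at most $\sqrt\varepsilon$. By (7), there is a function $y$ such that (12) implies
$$|MW-y(c)|\le C\sqrt k/w.\tag{13}$$

*Step 3: the first factor.* Write $W=W_1+W_2$, where $W_2$ is the sum over the last $k_2=\lfloor k_1/w_0^2\rfloor$ blocks. Then $k_2\ge k^{0.97}$, and $|W_2|\le R\sqrt k/w$ outside a negligible event.

Label this short segment by $c$, the cell of $W_1$, and $MW_1$ rounded to a unit grid. This labeling is allowed in Lemma 13 at length $k_2$. It determines whether $c\in\mathcal C$ and whether the rounded $MW_1$ is within $CR\sqrt k/w$ of $y(c)$. By (13), both conditions hold. Lemma 13(a) and (9) now give, up to a negligible term,
$$\Pr(\mathcal A\cap\mathcal A')\le F\Big(\tau;\frac k{R^4w_0^2},R^2\varepsilon\Big)\Pr\{c\in\mathcal C,\ |MW-y(c)|\le CR\sqrt k/w\}.$$
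By Lemma 13(b), the last probability is at most $R^9w^{-5}\Pr\{c\in\mathcal C\}$, again up to a negligible term.

*Step 4: the second factor.* Let $X'$ be the sum over the part of the second path that precedes the window. Its length is between $k/4$ and $k$. Outside a negligible event, $c\in\mathcal C$ implies that $\tau'X'$ lies in a translate of $\mathcal W(CRw_0\varepsilon)$. This translate is determined by the entries of $c$ other than the cell of $X'$.

Those entries form a labeling of the segment of $X'$. The original left label of the second path sits at its left end, and all the others sit at its right end. By Lemma 13(a) and (9),
$$\Pr\{c\in\mathcal C\}\le F(\tau';k/R^4,R^2w_0\varepsilon)+\text{negligible}.$$
Combining this with Step 3 and (11) proves the lemma. ∎

### 2.6 Counting resonances and proof of the theorem

**Proof of Proposition 6.** Logarithms are to base two. Write $\nu=\log n$ and $\sigma=2^{-s}$, so that $u\le1.01\nu$ and $s\le0.56\nu$. The constants in $O(\cdot)$ below do not depend on $\beta$.

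For $a,b\in\frac12\mathbb Z$, put
$$\eta(\tau;a,b)=-\log F(\tau;2^{2a},2^{-b}).$$
We use points with integer *level* $\lambda=a+b$ in the region
$$100\beta u\le\lambda\le\lambda_{\max}=\lfloor\nu-5\beta u\rfloor,\qquad|a-b|\le4\beta u .$$
These points are admissible. For resonant $\tau$, (10) gives $0\le\eta\le2u+2$. By (9),
$$\eta(\tau;a,b)\ge\eta(\tau;a',b')-1\qquad\text{if }a'\le a-1,\ b'\le b-1.\tag{14}$$

Let $\mathcal T\subset[\sigma,2\sigma)$ be a nonempty $1/n$-separated set of resonant points. By passing to a subset, we may assume $|\mathcal T|\le Q$.

*Step 1: small frequencies.* Suppose $s>100\beta u$. Put $\lambda_0=\min(\lfloor(2-\beta)s\rfloor,\lambda_{\max})$, $k=2^{\lambda_0}$ and $\varepsilon=k^{-1/2}$. Then $\varepsilon/\tau\ge R$ and $2R\tau\sqrt k\le\varepsilon^{\beta/8}$.

By (7), the conditions $\tau U_k-x(c)\in\mathcal W(\varepsilon)$ and $|U_k|\le R\sqrt k$ confine $MU_k$ to a ball of radius $C_\beta\varepsilon/\tau$ determined by $c$. Lemma 13(b) gives
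$$\eta(\tau;\lambda_0/2,\lambda_0/2)\ge5(\lambda_0-s)-O(\beta u).\tag{15}$$
If $\lambda_0=\lambda_{\max}$, the right side is at least $2.2\nu-O(\beta u)>2u+2$, which is impossible. So $\lambda_0=\lfloor(2-\beta)s\rfloor$, and (15) yields $s\le0.41u$. This last bound also holds when $s\le100\beta u$.

*Step 2: an entropy inequality.* Let $\tau$ be uniform on $\mathcal T$, and let $\mathsf H(\lambda)$ be the Shannon entropy of $\lfloor2^\lambda\tau\rfloor$. Put
$$\gamma(a,b)=\mathrm E\,\eta(\tau;a,b)-\tfrac52\mathsf H(a+b),\qquad\omega=\lceil\beta^3u\rceil,\qquad\zeta=2\log R .$$
Let $\tau'$ be a conditionally independent copy of $\tau$ given $\lfloor2^{\lambda-\omega}\tau\rfloor$. Set $m=\lfloor2^\lambda\tau\rfloor-\lfloor2^\lambda\tau'\rfloor$. The entropy of $m$ given $\tau'$ equals $\mathsf H(\lambda)-\mathsf H(\lambda-\omega)$. Apply Gibbs' inequality with weights proportional to $1/(1+|m|)$ on $|m|\le2^\omega$. This gives
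$$\mathsf H(\lambda)-\mathsf H(\lambda-\omega)\le\mathrm E\log\max(1,2^\lambda|\tau-\tau'|)+O(\log\omega).$$
Now take logarithms in Lemma 14 with $w_0=2^\omega$, and average. Since $\mathsf H$ is $1$-Lipschitz, we get
$$\gamma(a,b)\ge\tfrac12\big[\gamma(a-\omega-\zeta,b-\zeta)+\gamma(a-\zeta,b-\omega-\zeta)\big]-O(\beta^4u).\tag{16}$$

To stay near the diagonal, define
$$\Psi(\lambda)=\min\Big\{\gamma(a,b)+\frac{(a-b)^2}{\beta^2u}:\ a+b=\lambda,\ |a-b|\le4\beta u\Big\}.$$
Since $-\frac52u\le\gamma\le2u+2$, a minimizer has $|a-b|\le3\beta u$. So both points on the right of (16) satisfy the constraint on $|a-b|$. Their average penalty exceeds that of $(a,b)$ by $\omega^2/(\beta^2u)$. Hence, as long as both levels are in range,
$$\Psi(\lambda)\ge\Psi(\lambda-\omega-2\zeta)-O(\beta^4u).\tag{17}$$

*Step 3: the middle levels carry no entropy.* No two points of $\mathcal T$ are at a distance between $Q^3/n$ and $Q^{-200}$. Otherwise, take $w_0=Q$, and choose a diagonal point at which $Q/2\le w\le Q$. Lemma 14 and (10) would give $Q^{-4}/16\le32R^{10}Q^{-5}$, which is false.

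Consequently, $\mathsf H(\lambda)\le\mathsf H(200u)+1$ for $201u\le\lambda\le\nu-3u$. For these $\lambda$, (14) gives
$$\Psi(\lambda)\ge\Psi(200u)-4.\tag{18}$$

*Step 4: descent.* Starting at $\lambda_{\max}$, descend by (17). If $\nu>205u$, cross the middle levels in a single move by (18). Stop at the first level $\lambda_1\le2s+200\beta u$. This takes $O(\beta^{-3})$ moves, so
$$\Psi(\lambda_{\max})\ge\Psi(\lambda_1)-O(\beta u).$$

At the top, the separation of $\mathcal T$ gives $\mathsf H(\lambda_{\max})\ge\log|\mathcal T|-O(\beta u)$. Hence
$$\Psi(\lambda_{\max})\le2u-\tfrac52\log|\mathcal T|+O(\beta u).$$

At the bottom, $\mathsf H(\lambda_1)\le\lambda_1-s\le s+O(\beta u)$. On this level we also have $\eta\ge5s-O(\beta u)$. This follows from (14) and (15) if $s>100\beta u$, and is trivial otherwise. So $\Psi(\lambda_1)\ge\frac52s-O(\beta u)$.

Altogether,
$$\log|\mathcal T|\le\tfrac45u-s+O(\beta u).$$
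Fix $\beta$ so small that the last term is at most $u/10$. ∎

**Proof of Theorem 1.** We use Esseen's smoothing inequality. Suppose two laws have characteristic functions $\varphi_1,\varphi_2$, and the second has density at most $m$. Then their distribution functions differ by at most $C\int_0^1|\varphi_1-\varphi_2|\,d\tau/\tau+Cm$.

Apply it to $|Z|^2/2$ and $N|G|^2/(2\ell^2L^2)$. The second variable has characteristic function $\psi(\tau N/n\ell)$. By (3), its density is at most $C\theta^{-C}/n$. Since $|\psi'|\le Cn|\psi|$ and $|\psi|$ is decreasing, we have
$$|\psi(\tau N/n\ell)-\psi(\tau)|\le C\tau|\psi(\tau)|.$$
So we may replace this characteristic function by $\psi$ at a cost of $C\theta^{-C}/n$.

Proposition 5 handles the range $\tau\le2n^{-0.56}$. On the remaining range, (3) shows that $\psi$ contributes at most $C\theta^{-C}n^{-1.1}$.

It remains to integrate $|\varphi|$ there. By Proposition 6, the set of $\tau\in[\sigma,2\sigma)$ with $|\varphi|\ge\rho/Q$ has $d\tau/\tau$-measure at most $2Q^{0.9}/n$. It is empty unless $\sigma\ge Q^{-0.9}$. Sum over dyadic $\sigma$ and over dyadic $Q\in[Q_0,n^{1.01}]$:
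$$\int_{2n^{-0.56}}^1|\varphi|\,\frac{d\tau}\tau\le\frac{C\rho}n\Big(Q_0+\sum_QQ^{-0.1}\log Q\Big)+\frac{C\rho\log n}{n^{1.01}}\le\frac{C\theta^{-C}\rho}n .$$
Since $1/n\le2DT/N$, the theorem follows. ∎
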